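# Search Log Sanitization with a Pure Removal Guarantee: Optimal Error and the Gain from Collaboration

Claude

*Autonomous unpublished manuscript*

**Abstract**—The multinomial sampler of Hong et al. offers more than $(\epsilon,\delta)$-differential privacy. For fixed output counts, removing a user raises the probability of any output by at most a factor $e^\epsilon$, with no additive slack. We call this guarantee *removal purity*, and we determine how accurately it allows a search log to be counted. Consider at most $m$ users, each holding at most $L\le n$ of $n$ query-url pairs, with $0<\epsilon\le1$ and $\epsilon m\ge1$. The optimal worst-case expected squared error of the count vector is
$$\Theta\!\left(\frac{L}{\epsilon^2}\min\{\epsilon m,\ n\Lambda_m,\ nL\}\right),\qquad \Lambda_m=\max\{1,\ln(\epsilon m/n)\}.$$
Sampling attains the first term and Laplace noise the third. We attain the second with a new mechanism whose data-dependent noise is defined by an elastic-net program. It improves on the better of the other two by a factor of order up to $L/\ln L$. If $\Lambda_m\to\infty$, $\Lambda_m=o(L)$ and $L=o(n)$, the optimal error is $(2+o(1))\,nL\Lambda_m/\epsilon^2$, so the mechanism has the optimal leading constant. We also determine, up to constants, what parties gain in this error measure by pooling their logs.

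**Index Terms**—Search Log, Differential Privacy, One-Sided Privacy, Sampling, Lower Bounds

## 1 Introduction

The number of users who pose a query and click a url is the basic statistic of a search log. Ranking, query suggestion and trend detection all depend on such counts. The AOL release showed that removing names does not make a log safe to publish, and later work has turned to differential privacy [5].

That work follows two routes. Korolova et al. [3] and Götz et al. [4] add noise to aggregate counts. Hong et al. [1], [2] sample tuples together with their user-IDs, and in [1] several parties do so jointly to improve utility.

The privacy proof in [1] has a distinctive form. Fix the output counts, and condition on the event that user $u_j$ is never sampled. The output is then distributed exactly as if $u_j$ were absent. Linear constraints keep the probability of this event high, and so
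$$\Pr[\mathcal A(D-j)\in S]\le e^\epsilon\Pr[\mathcal A(D)\in S]\quad\text{for every set }S,\tag{1}$$
where $D-j$ is the log $D$ without $u_j$. No output, however rare, can be strong evidence that a user was absent. The parameter $\delta$ is needed only in the opposite direction.

How much utility is compatible with (1)? Let each of $m$ users hold at most $L$ of $n$ pairs. We know of two earlier ways to satisfy (1). Sampling users [9] estimates the count vector with squared error at most $mL/\epsilon$. Pure differential privacy, through Laplace noise, gives $2nL^2/\epsilon^2$. The Gaussian mechanism gives $2nL\ln(1.25/\delta)/\epsilon^2$ [6], which can be far smaller than both, but it violates (1).

### 1.1 Contributions

We settle this question for $L\le n$, $0<\epsilon\le1$ and $\epsilon m\ge1$. Table 1 gives the answer, with $\Lambda_m=\max\{1,\ln(\epsilon m/n)\}$.

TABLE 1. Optimal Worst-Case Squared Error under (1), up to Absolute Constants

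| Number of users | Error | Attained by |
|---|---|---|
| $1\le\epsilon m\le n$ | $mL/\epsilon$ | sampling |
| $n\le\epsilon m\le ne^L$ | $nL\Lambda_m/\epsilon^2$ | elastic-net noise (Sec. 3) |
| $\epsilon m\ge ne^L$ | $nL^2/\epsilon^2$ | Laplace noise |

- **Utility.** We construct an unbiased mechanism that satisfies (1) and attains the middle row. At $\epsilon m=nL$, both earlier methods have error of order $nL^2/\epsilon^2$, while ours has error $O(nL\ln(eL)/\epsilon^2)$. For $\delta\le n/(\epsilon m)$ and $\delta\to0$, it can also be made $(\epsilon,\delta)$-differentially private with the same leading error as the classical Gaussian calibration.
- **Lower Bounds.** Every row is optimal among all mechanisms satisfying (1), whatever their output format. When $\Lambda_m\to\infty$, $\Lambda_m=o(L)$ and $L=o(n)$, we obtain the exact leading term $2nL\Lambda_m/\epsilon^2$. In this range, (1) costs what the classical Gaussian calibration costs at $\delta=n/(\epsilon m)$.
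- **Collaboration.** We find the order of the worst-case gain of pooled over local sanitization. It is only a constant as long as the pooled log has at most $n/\epsilon$ users.

Our measure is the squared error of the counts, not the KL-divergence used in [1]. Our mechanism publishes counts. Since (1) composes additively, these can accompany a sampled log that carries user-IDs.

Sec. 2 sets up the model. Sec. 3 presents the mechanism, and Sec. 4 proves the lower bounds. Sec. 5 combines the two, Sec. 6 discusses earlier work, and Sec. 7 concludes.

## 2 Preliminaries

### 2.1 Search Log Data

There are $n$ query-url pairs and countably many possible user-IDs. Fix an integer $1\le L\le n$. We call a vector in $\{0,1\}^n$ *admissible* if it has at most $L$ ones.

**Definition 1 (Search Log):** A user log consists of a user-ID $u_j$ and an admissible vector $a_j$ marking the user's pairs. A search log $D$ is a finite set of user logs with distinct IDs. It has $|D|$ users and count vector $c(D)=\sum_{j\in D}a_j$.

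We write $\|\cdot\|$ for the Euclidean norm. Sec. 3 uses only $\|a_j\|^2\le L$, so it also covers repeated queries under that bound.

### 2.2 Utility Measure

For a mechanism $\mathcal A$ with outputs in $\mathbb R^n$, let
$$\mathrm{err}_m(\mathcal A)=\sup_{|D|\le m}\mathbb E\|\mathcal A(D)-c(D)\|^2.$$
A mechanism with another output format is judged by composing it with an estimator of $c(D)$.

### 2.3 Privacy Notion

**Definition 2 (Removal Purity):** A mechanism is $\epsilon$-removal-pure if (1) holds for every search log $D$, every $j\in D$ and every measurable $S$.

This property survives post-processing. Let $R(m)$ be the infimum of $\mathrm{err}_m(\mathcal A)$ over $\epsilon$-removal-pure mechanisms. Throughout, $0<\epsilon\le1$, and differential privacy refers to adding or removing one user.

The next theorem shows that Definition 2 captures exactly the sampling argument of [1]. An *$\epsilon$-conditional sampler* consists of a measure $\mu$ and sets $C(D)$ of finite positive measure such that
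$$C(D-j)\subseteq C(D),\qquad \mu(C(D))\le e^\epsilon\mu(C(D-j)).$$
On input $D$, it samples from $\mu$ conditioned on $C(D)$.

In [1], fix the output counts $x_1,\dots,x_n$. The measure $\mu$ weights a sequence of sampled tuples by the product of their input counts $c_{ij}$, and $C(D)$ contains the sequences drawn from users of $D$. Then $\mu(C(D))=\prod_i c_i^{x_i}$, where $c_i=\sum_jc_{ij}$. The inequality above is the linear constraint in Equation 6 of [1], with our $\epsilon$ as their constant $b$. The counts $x_i$ are chosen there by a separate step that is intended to be purely private. We do not use the analysis of that step.

**Theorem 1:** A mechanism is $\epsilon$-removal-pure if and only if it is a post-processing of an $\epsilon$-conditional sampler.

*Proof:* A conditional sampler satisfies (1), because
$$\frac{\mu(S\cap C(D-j))}{\mu(C(D-j))}\le e^\epsilon\frac{\mu(S\cap C(D))}{\mu(C(D))}.$$

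Conversely, there are countably many logs, so the output laws have densities $p_D$ with respect to one probability measure. After discarding a null set, $p_{D-j}\le e^\epsilon p_D$ everywhere. Let $\mu$ be the product of that measure with Lebesgue measure, and put
$$C(D)=\{(y,t):0<t<e^{\epsilon|D|}p_D(y)\}.$$
These sets increase with $D$ and have measure $e^{\epsilon|D|}$. Under the conditioned measure, $y$ has density $p_D$. □

## 3 Privacy Guarantee

Gaussian noise violates (1) because some outputs are explained much better by $D-j$ than by $D$. We therefore let the noise imitate the removal of any user at a bounded cost. The noise then depends on the data, and we must control both its normalizing constant and its variance.

### 3.1 Elastic-Net Sampling

Fix a parameter $\Lambda\ge1$ and set
$$\gamma=\frac{\epsilon}{2\sqrt\Lambda},\qquad \alpha=\epsilon-\frac{3\gamma}{2}\ge\frac\epsilon4,\qquad \sigma^2=\frac{2L\Lambda}{\alpha^2}.$$

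**Definition 3 (Elastic-Net Sampling):** On input $D$, define
$$\psi_D(z)=\min_{w\in\mathbb R^D}\left\{\frac{\|z-\sum_{j}w_ja_j\|^2}{2\sigma^2}+\sum_{j}\big(\alpha|w_j|+\gamma w_j^2\big)\right\}.$$
Sample $Z$ with density $e^{-\psi_D}/M_D$, where $M_D=\int e^{-\psi_D}$, and output $c(D)+Z$.

The minimization is the elastic-net program of Zou and Hastie [14]. The function $\psi_D$ is even and convex, with convex conjugate
$$\Phi_D(g)=\frac{\sigma^2\|g\|^2}{2}+\sum_{j\in D}h(\langle g,a_j\rangle),\qquad h(t)=\frac{(|t|-\alpha)_+^2}{4\gamma}.$$

Since $\Phi_D$ is $\sigma^2$-strongly convex with a Lipschitz gradient, $\psi_D$ is differentiable and grows quadratically. Its gradient is the inverse map of $\nabla\Phi_D$, and $\psi=\psi_D$ satisfies
$$\psi(z+v)\le\psi(z)+\langle\nabla\psi(z),v\rangle+\frac{\|v\|^2}{2\sigma^2}.\tag{2}$$
The next fact is known from the study of log-concave sampling; see, e.g., [19].

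**Lemma 1:** Let $\psi$ satisfy (2), let $Z$ have density proportional to $e^{-\psi}$, and put $G=\nabla\psi(Z)$. If $\|a\|^2\le L$ and $t>0$, then
$$\Pr[|\langle G,a\rangle|>t]\le2e^{-t^2\sigma^2/(2L)},\qquad \mathbb E\langle G,a\rangle^2\le L/\sigma^2.$$

*Proof:* By (2),
$$e^{-\psi(z-v)}\ge e^{-\psi(z)}\,e^{\langle\nabla\psi(z),v\rangle-\|v\|^2/(2\sigma^2)}.$$
Integrating gives $\mathbb Ee^{\langle G,v\rangle}\le e^{\|v\|^2/(2\sigma^2)}$ for every $v$. The tail bound is Chernoff's bound. The moment bound follows by averaging over $v=\pm\theta a$ and letting $\theta\to0$. □

For $t=\alpha$, the tail bound equals $2e^{-\Lambda}$.

### 3.2 Privacy of the Sampling

#### 3.2.1 The Normalizing Constant

**Lemma 2:** For every $j\in D$, we have $M_{D-j}\le M_D\le e^{\gamma/2}M_{D-j}$.

*Proof:* For $t\in[0,1]$, let
$$\psi_t(z)=\max_g\{\langle g,z\rangle-\Phi_{D-j}(g)-t\,h(\langle g,a_j\rangle)\}.$$
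Then $\psi_0=\psi_{D-j}$, $\psi_1=\psi_D$, and each $\psi_t$ satisfies (2). The unique maximizer is $g=\nabla\psi_t(z)$, so
$$\partial_t\psi_t(z)=-h(\langle\nabla\psi_t(z),a_j\rangle).$$
We may differentiate under the integral sign, since $\psi_t\ge\psi_1$ and $\|\nabla\psi_t(z)\|\le\|z\|/\sigma^2$. Let $Z_t$ have density proportional to $e^{-\psi_t}$. Using $h(u)\le u^2/(4\gamma)$ and Lemma 1,
$$0\le\frac{d}{dt}\ln\!\int e^{-\psi_t}=\mathbb E\,h(\langle\nabla\psi_t(Z_t),a_j\rangle)\le\frac{L}{4\gamma\sigma^2}=\frac{\alpha^2}{8\gamma\Lambda}\le\frac\gamma2.$$
Integrate over $t$. □

#### 3.2.2 Removing a User

Let $p_D$ be the output density. Fix an output $y$ and put $z=y-c(D)$, so that $y-c(D-j)=z+a_j$. Extend a minimizer for $\psi_{D-j}(z+a_j)$ by setting $w_j=-1$. This shows that
$$\psi_D(z)\le\psi_{D-j}(z+a_j)+\alpha+\gamma.$$
Together with Lemma 2, it gives
$$p_{D-j}(y)\le e^{\alpha+3\gamma/2}p_D(y)=e^\epsilon p_D(y)\quad\text{for every }y.\tag{3}$$

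#### 3.2.3 Adding a User

Let $g=\nabla\psi_D(z)$, and suppose that $|\langle g,a_j\rangle|\le\alpha$. Then $h$ and $h'$ vanish at $\langle g,a_j\rangle$, so $\Phi_D$ and $\Phi_{D-j}$ have the same value and gradient at $g$. Consequently $\psi_{D-j}(z)=\psi_D(z)$ and $\nabla\psi_{D-j}(z)=g$. By (2),
$$\psi_{D-j}(z+a_j)\le\psi_D(z)+\alpha+\frac{\alpha^2}{4\Lambda}\le\psi_D(z)+\epsilon,$$
where we used $\alpha^2/(4\Lambda)\le\gamma^2\le\gamma$. Since $M_{D-j}\le M_D$, we get $p_D(y)\le e^\epsilon p_{D-j}(y)$.

By Lemma 1, our supposition fails with probability at most $2e^{-\Lambda}$ under $p_D$. Hence
$$\Pr[\mathcal A(D)\in S]\le e^\epsilon\Pr[\mathcal A(D-j)\in S]+2e^{-\Lambda}.\tag{4}$$

### 3.3 Utility of the Sampling

We use the Brascamp–Lieb inequality [15]. If $Z$ has density proportional to $e^{-\psi}$, where $\psi$ is $C^2$ with positive definite Hessian, then
$$\mathrm{Cov}(Z)\preceq\mathbb E\big[(\nabla^2\psi(Z))^{-1}\big].$$

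**Lemma 3:** The noise has mean zero, and $\mathbb E\|Z\|^2\le n\sigma^2+|D|Le^{-\Lambda}/\gamma$.

*Proof:* The mean is zero because $\psi_D$ is even. For $0<\kappa<\alpha$, replace $h$ by its average $h_\kappa$ over shifts in $[-\kappa,\kappa]$. This function is even, convex and $C^2$, and
$$h_\kappa''(t)\le\frac{\mathbf 1[|t|>\alpha-\kappa]}{2\gamma}.$$
The resulting conjugate $\psi^\kappa$ is even, is $C^2$ and satisfies (2). At $g=\nabla\psi^\kappa(z)$,
$$(\nabla^2\psi^\kappa(z))^{-1}=\sigma^2I+\sum_{j\in D}h_\kappa''(\langle g,a_j\rangle)\,a_ja_j^{\mathsf T}.$$
Take traces in the Brascamp–Lieb inequality and apply Lemma 1. The second moment of the smoothed noise is at most
$$n\sigma^2+\frac{|D|L}{2\gamma}\cdot2e^{-(\alpha-\kappa)^2\sigma^2/(2L)}.$$
As $\kappa\to0$, $h_\kappa\to h$ uniformly, because $h'$ is Lipschitz and the averaging is symmetric. Thus $\psi^\kappa\to\psi_D$ uniformly, and the second moments converge. □

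**Theorem 2:** For $0<\epsilon\le1$ and $\Lambda\ge1$, elastic-net sampling is unbiased, $\epsilon$-removal-pure and $(\epsilon,2e^{-\Lambda})$-differentially private. If $m\le ne^\Lambda/\epsilon$, then
$$\mathrm{err}_m\le\frac{nL}{\epsilon^2}\left(\frac{2\Lambda}{\big(1-\frac{3}{4\sqrt\Lambda}\big)^2}+2\sqrt\Lambda\right)=\big(2+O(\Lambda^{-1/2})\big)\frac{nL\Lambda}{\epsilon^2}.$$

*Proof:* Privacy is (3) and (4). For the error, substitute the parameters into Lemma 3. □

If $\delta\le\min\{1/2,\,n/(\epsilon m)\}$, we may take $\Lambda=\ln(2/\delta)$. As $\delta\to0$, the error bound is then $(2+o(1))nL\ln(1/\delta)/\epsilon^2$, the leading term of the classical Gaussian calibration.

The noise is log-concave, and $\psi_D$ is evaluated by convex programming. Theorem 2 concerns exact samples; we do not analyze approximate samplers.

## 4 Lower Bounds

In this section $\mathcal A$ is any $\epsilon$-removal-pure mechanism with outputs in $\mathbb R^n$.

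### 4.1 Logs with Few Users

**Lemma 4:** If $\epsilon m\ge1$, then $\mathrm{err}_m(\mathcal A)=\Omega\big(L\min\{\epsilon m,n\}/\epsilon^2\big)$.

*Proof:* Let $d$ be the largest power of two with $d\le L$. We first find at least $n/4$ admissible vectors $a_i$ and orthonormal vectors $e_i$ such that
$$\langle e_i,a_k\rangle=0\ \ (i\ne k),\qquad\langle e_i,a_i\rangle\ge\sqrt d/2.$$
For $d=1$, use the unit vectors. Otherwise, form $\lfloor n/d\rfloor$ blocks of $d$ coordinates. In each block, take $a=(\mathbf 1+H)/2$ and $e=H/\sqrt d$ for each of the $d-1$ nonconstant rows $H$ of the Sylvester–Hadamard matrix.

Put $w=\lfloor1/\epsilon\rfloor$. Keep $N\ge\min\{n,\epsilon m\}/4$ of these vectors, with $Nw\le m$. For $x\in\{0,1\}^N$, let $D_x$ contain $w$ fixed users with vector $a_i$ for each $i$ with $x_i=1$.

Consider two logs that differ only in $x_i$. Their output laws satisfy $P_0\le e\,P_1$, by $w$ applications of (1). Their values $\theta_0,\theta_1$ of $\langle e_i,c(D_x)\rangle$ differ by at least $w\sqrt d/2$. Writing $Y$ for the component of the output along $e_i$,
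$$\mathbb E_0(Y-\theta_0)^2+\mathbb E_1(Y-\theta_1)^2\ge e^{-1}\mathbb E_0\big[(Y-\theta_0)^2+(Y-\theta_1)^2\big]\ge\frac{w^2d}{8e}.$$
Average over $x$ and sum over $i$ to obtain $\mathrm{err}_m(\mathcal A)\ge Nw^2d/(16e)$. □

### 4.2 Reduction to a Single Noise Distribution

We next average the error of $\mathcal A$ over a random log. A log with $m$ users can hold about $\epsilon m$ different vectors, with about $1/\epsilon$ users for each. The averaged error distribution must be stable under a shift by any of these vectors.

**Lemma 5:** Let $0<\eta<1$ and $s>0$, and let $a_1,\dots,a_N$ be admissible with $N\le\eta^2\epsilon m$. There are a random vector $Z\in\mathbb R^n$ with a density and an event $\mathcal E$ such that:

1) $\Pr[\mathcal E]\ge1-\eta$ and $\mathbb E[\|Z\|^2\mathbf 1_{\mathcal E}]\le\mathrm{err}_m(\mathcal A)+ns^2$;

2) every Lipschitz map $F:\mathbb R^n\to\mathrm{conv}\{a_1,\dots,a_N\}$ satisfies
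$$\mathbb E\,\mathrm{div}F(Z)\le(1+\eta)\epsilon+\frac{L}{2s^2}.$$

*Proof:* For $x\in\mathbb Z_{\ge0}^N$, let $D_x$ contain users with IDs $(k,1),\dots,(k,x_k)$ and vector $a_k$, for each $k$. Draw $X$ with probabilities $\pi(x)\propto e^{-\eta\epsilon\sum_kx_k}$. Each $X_k$ has mean at most $1/(\eta\epsilon)$. By Markov's inequality, the event $\mathcal E=\{|D_X|\le m\}$ has probability at least $1-\eta$.

Let $W=c(D_X)-\mathcal A(D_X)$. Let $Z$ be $W$ plus independent Gaussian noise with covariance $s^2I$. Claim 1 follows.

Let $x'$ be $x$ with $x_k$ increased by one. Then $\pi(x)=e^{\eta\epsilon}\pi(x')$, and (1) gives
$$\Pr[c(D_x)-\mathcal A(D_x)\in S]\le e^\epsilon\Pr[c(D_{x'})-\mathcal A(D_{x'})\in S+a_k].$$
Multiplying by $\pi(x)$ and summing yields
$$\Pr[W\in S]\le e^{(1+\eta)\epsilon}\Pr[W\in S+a_k].$$
The density $f$ of $Z$ is positive and smooth, and it inherits the inequality $f(z-a_k)\le e^{(1+\eta)\epsilon}f(z)$.

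The function $\ln f(z)+\|z\|^2/(2s^2)$ is convex, being the logarithm of a mixture of exponentials of linear functions. Therefore
$$\langle-\nabla\ln f(z),a_k\rangle\le\ln\frac{f(z-a_k)}{f(z)}+\frac{\|a_k\|^2}{2s^2}\le(1+\eta)\epsilon+\frac L{2s^2}.$$
The same bound holds with $a_k$ replaced by any point of the convex hull, in particular by $F(z)$.

Finally, $f$ and $\nabla f$ are integrable, and $F$ is bounded and Lipschitz. Integration by parts gives $\mathbb E\,\mathrm{div}F(Z)=\mathbb E\langle-\nabla\ln f(Z),F(Z)\rangle$, which proves Claim 2. □

### 4.3 Hard User Logs

We need few admissible vectors with a large convex hull. We use the net theorem for half-spaces [16]. For every probability measure on $\mathbb R^d$ and every $0<\theta<1/2$, some set of $O((d/\theta)\ln(1/\theta))$ points in its support meets every closed half-space of measure at least $\theta$.

**Lemma 6:** For each $0<\eta\le1/10$ there is a constant $C$ with the following property. Let $L,\lambda\ge C$ and $d=\lfloor(1-2\eta)L/\eta\rfloor$. There are at most $de^{(1+7\eta)\lambda}$ vectors in $\{0,1\}^d$, each with at most $L$ ones, whose convex hull contains $\eta\mathbf 1+K$, where
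$$K=\{x\in\mathbb R^d:\|x\|^2\le2\eta\lambda,\ \|x\|_\infty\le\eta^2\}.$$

*Proof:* Fix $x\in K$ and put $p=\eta\mathbf 1+x$. Let $\mu$ and $\mu_x$ be the product measures on $\{0,1\}^d$ with means $\eta\mathbf 1$ and $p$. For $t$ between $\eta$ and $p_i$,
$$(1-3\eta)\eta\le t(1-t)\le(1+\eta)\eta.\tag{5}$$
We estimate the probabilities of three events for $a\sim\mu_x$.

*Likelihood ratio.* Let $T=\ln(\mu_x(a)/\mu(a))$. By (5),
$$\mathbb ET=\sum_i\int_\eta^{p_i}\frac{p_i-t}{t(1-t)}\,dt\le\frac{\lambda}{1-3\eta}\le(1+5\eta)\lambda,$$
$$\mathrm{Var}\,T=\sum_ip_i(1-p_i)\left(\int_\eta^{p_i}\frac{dt}{t(1-t)}\right)^2\le\frac{2(1+\eta)\lambda}{(1-3\eta)^2}\le5\lambda.$$
Hence $\Pr[T>(1+6\eta)\lambda]\le5/(\eta^2\lambda)$.

*Number of ones.* Its mean is at most $(1-\eta)L$ and its variance is at most $L$. It exceeds $L$ with probability at most $1/(\eta^2L)$.

*Half-spaces.* For $g\ne0$, let $Y=\langle g,a-p\rangle$ and $V=\mathbb EY^2$. Each coordinate of $a$ has variance at least $\eta/2$, and its fourth central moment is at most its variance. Thus
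$$\mathbb EY^4\le(3+2/\eta)V^2\le3V^2/\eta.$$
Hölder's inequality gives $(\mathbb E|Y|)^2\ge V^3/\mathbb EY^4\ge\eta V/3$. Since $Y$ has mean zero, Cauchy–Schwarz gives
$$\Pr[Y>0]\ge\frac{(\mathbb E|Y|/2)^2}{V}\ge\frac\eta{12}.$$

For large $C$, with probability at least $\eta/24$ we simultaneously have $Y>0$, at most $L$ ones, and $T\le(1+6\eta)\lambda$. Let $\mu'$ be $\mu$ conditioned on having at most $L$ ones. Changing measure shows that every closed half-space meeting $\eta\mathbf 1+K$ has $\mu'$-measure at least
$$\theta=\frac{\eta}{24}\,e^{-(1+6\eta)\lambda}.$$
The net theorem gives at most $de^{(1+7\eta)\lambda}$ points that meet all these half-spaces, again for large $C$. No hyperplane can then strictly separate a point of $\eta\mathbf 1+K$ from their convex hull. □

### 4.4 Logs with Many Users

**Theorem 3:** For each $0<\eta\le1/10$ there is a constant $C$ such that the following holds. If
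$$C\le\lambda\le L/C,\qquad n\ge CL,\qquad \epsilon m\ge ne^{(1+8\eta)\lambda},$$
then $\mathrm{err}_m(\mathcal A)\ge(2-O(\eta))\,nL\lambda/\epsilon^2$. The constant in $O(\eta)$ is absolute.

*Proof:* We take $C$ large in terms of $\eta$ throughout. Let $d$ be as in Lemma 6. Form $B=\lfloor n/d\rfloor$ blocks of $d$ coordinates, so that $Bd\ge(1-\eta)n$. Place a copy of the family from Lemma 6 in each block. The total number of vectors is at most $ne^{(1+7\eta)\lambda}\le\eta^2\epsilon m$.

Put $\tau^2=2L\lambda/\epsilon^2$, and apply Lemma 5 with $s^2=\eta\tau^2$. The bound in its second claim is
$$(1+\eta)\epsilon+\frac{\epsilon^2}{4\eta\lambda}\le(1+2\eta)\epsilon.$$

Fix a block $\beta$. Let $z_\beta$ be the restriction of $z$ to this block, and let $y$ be $z_\beta$ with each coordinate clipped to $[-\tau/\sqrt\eta,\tau/\sqrt\eta]$. Define $F(z)$ to be zero outside the block, and inside it put
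$$F(z)=\eta\mathbf 1+\frac{\sqrt{2\eta\lambda}\;y}{\sqrt{\|y\|^2+\eta d\tau^2}}.$$
The second term has squared norm at most $2\eta\lambda$. Its coordinates have absolute value at most $\sqrt{2\lambda/(\eta d)}$, which is at most $\eta^2$ because $\lambda\le L/C$. By Lemma 6, the Lipschitz map $F$ takes its values in the convex hull of our vectors.

Let $U$ be the number of unclipped coordinates, and put $v_\beta=\|z_\beta\|^2/(d\tau^2)$. Then $U\ge d(1-\eta v_\beta)$. We also have $1/d\le\eta$ and $\eta d\ge(1-3\eta)L$. Differentiating in the unclipped coordinates gives, almost everywhere,
$$\mathrm{div}F(z)\ge\frac{\sqrt{2\eta\lambda}\,(U-1)_+}{\sqrt{\|y\|^2+\eta d\tau^2}}\ge\epsilon\sqrt{1-3\eta}\;\varphi(v_\beta),$$
where
$$\varphi(v)=\frac{(1-\eta-\eta v)_+}{\sqrt{v+\eta}}.$$

Evaluating $v_\beta$ at $Z$, Lemma 5 yields $\mathbb E\varphi(v_\beta)\le1+O(\eta)$ for every block. The function $\varphi$ is nonnegative and convex, being a product of two nonnegative, nonincreasing convex functions. Restrict to $\mathcal E$, average over the blocks and apply Jensen's inequality. This gives $\varphi(\bar v)\le1+O(\eta)$, where
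$$\bar v=\frac1B\sum_\beta\mathbb E[v_\beta\mid\mathcal E]\le\frac{\mathrm{err}_m(\mathcal A)+\eta n\tau^2}{(1-\eta)^2n\tau^2}.$$
If $\bar v\le1$, then $\varphi(\bar v)\ge(1-2\eta)/\sqrt{\bar v+\eta}$. So in all cases $\bar v\ge1-O(\eta)$, and therefore $\mathrm{err}_m(\mathcal A)\ge(1-O(\eta))n\tau^2$. □

## 5 Analysis

### 5.1 Optimal Error

Write
$$\rho(m)=\frac L{\epsilon^2}\min\{\epsilon m,\ n\Lambda_m,\ nL\}.$$

**Theorem 4:** Let $1\le L\le n$, $0<\epsilon\le1$ and $\epsilon m\ge1$.

1) $R(m)=\Theta(\rho(m))$, with absolute constants.

2) If $\Lambda_m\to\infty$, $\Lambda_m/L\to0$ and $L/n\to0$, then
$$R(m)=(2+o(1))\,\frac{nL\ln(\epsilon m/n)}{\epsilon^2}.$$

*Proof:* Three unbiased mechanisms give the upper bounds.

- Keep each user independently with probability $p=1-e^{-\epsilon}$, and divide the resulting counts by $p$. A given user is dropped with probability $e^{-\epsilon}$, so (1) holds. The error is at most $mL(1-p)/p\le mL/\epsilon$.
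- Add Laplace noise of scale $L/\epsilon$ to each count. This is $\epsilon$-differentially private and has error $2nL^2/\epsilon^2$.
- Use Theorem 2 with $\Lambda=\Lambda_m$. This also proves the upper bound in Claim 2.

For the lower bound in Claim 2, apply Theorem 3 with $\lambda=\Lambda_m/(1+8\eta)$ for a fixed $\eta$. Then let $\eta\to0$.

For Claim 1, fix $\eta$ so small that the factor $2-O(\eta)$ in Theorem 3 is at least one, and let $C\ge1$ be its constant. Put
$$L'=\lfloor L/C\rfloor,\qquad\lambda=\min\{\tfrac12\ln(\epsilon m/n),\ L'/C\}.$$
If $\lambda\ge C$, apply Theorem 3 to users with at most $L'$ pairs. It gives $R(m)\ge nL'\lambda/\epsilon^2=\Omega(\rho(m))$. If $\lambda<C$, then $\min\{\Lambda_m,L\}=O(1)$, and Lemma 4 gives $R(m)=\Omega(\rho(m))$. □

For fixed $\epsilon$ and $\delta$, the error of the Gaussian mechanism does not depend on $m$. Under removal purity, the optimal error keeps growing with $m$ until it reaches the order of Laplace noise. This happens only when $\ln(\epsilon m/n)$ is of order $L$.

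### 5.2 Collaborative vs. Local Sanitization

Let $r$ parties hold disjoint sets of at most $m$ users each. In collaborative sanitization, one $\epsilon$-removal-pure mechanism is applied to the union of their logs, so the optimal error is $R(rm)$. In local sanitization, each party independently runs its own $\epsilon$-removal-pure mechanism, and the total counts are estimated from the $r$ outputs.

**Theorem 5:** Under the assumptions of Theorem 4, the optimal worst-case error of local sanitization is $\Theta(r\rho(m))$. Collaboration therefore reduces the optimal error by a factor $\Theta(r\rho(m)/\rho(rm))$.

*Proof:* The three mechanisms above are unbiased, so their errors add over independent parties. This gives the upper bound.

For the lower bound, fix one party's mechanism. Composing it with any estimator preserves removal purity. The proofs in Sec. 4 use accuracy only on a fixed finite family of logs with at most $m$ users. Every estimator therefore has error $\Omega(\rho(m))$ on some log in this family.

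We may restrict attention to randomized estimators with values in the convex hull of the family's count vectors. Their risk vectors form a bounded convex set. By the minimax theorem, some prior on the family has Bayes risk $\Omega(\rho(m))$.

Draw the parties' logs independently from such priors. Given all outputs, the logs remain independent. The posterior variances of their count vectors add, so the Bayes risk for the total is $\Omega(r\rho(m))$. □

If $\epsilon rm\le n$, the gain is $\Theta(1)$. If $\epsilon m\ge n$ and $\Lambda_{rm}\le L$, the gain is $\Theta(r\Lambda_m/\Lambda_{rm})$. Theorem 5 concerns worst-case squared error, and it does not exclude larger gains on particular logs or in other measures.

## 6 Related Work

**Search Log Sanitization.** Korolova et al. [3] and Götz et al. [4] release noisy counts of frequent items. Hong et al. [1], [2] introduced the optimized multinomial sampler that motivates Definition 2. They optimize utility within that family of samplers, whereas Theorem 4 ranges over all mechanisms with the same guarantee.

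**One-Sided Privacy.** Asymmetric forms of differential privacy were studied by Kotsogiannis et al. [7] and Takagi et al. [8], and Definition 2 belongs to this family. Ghazi et al. [9] observe that Poisson sampling supplies inequality (1). They use it to turn mechanisms satisfying the opposite inequality into purely private ones. We are not aware of an earlier minimax bound for counting under (1) alone.

**Geometry of Noise.** Hardt and Talwar [10] shape the noise by the convex hull of all possible records. Their bounds for $n$ random queries over a universe of size $N$ contain the factor $\ln(N/n)$ in the squared error. In Theorem 4, the quantity $\epsilon m$ takes the place of $N$, although the universe may be far larger. Our noise is shaped by the records actually present, which is why Lemma 2 is needed.

Modifying a density by optimizing over nearby inputs appears in the extension theorem of Borgs et al. [12]. Linder et al. [13] obtain private mechanisms for real-valued functions by examining only subsets of the input. Averaging a mechanism into a data-independent noise distribution goes back to Bhaskara et al. [11]. Lemma 5 is a one-sided version that accounts for the number of users.

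**Random Polytopes.** The change of measure in Lemma 6 follows the approach of Dyer, Füredi and McDiarmid [17] to random subsets of the cube. The use of nets to inscribe a body in a polytope is as in Naszódi [18].

## 7 Conclusion

We have determined the optimal worst-case squared error for counting a search log under the guarantee that underlies multinomial sampling, for $\epsilon\le1$ and $\epsilon m\ge1$. Sampling is optimal up to constants while $m\le n/\epsilon$. Beyond that point, elastic-net noise makes the error grow only logarithmically in $m$, until Laplace noise becomes optimal. The leading constant is 2 when $1\ll\Lambda_m\ll L\ll n$.

Three questions remain open. The first is to find an efficient finite-precision sampler that retains (1) exactly. The second is to determine the optimal error in the maximum norm and in KL-divergence. The third is to extend the result to a universe of query-url pairs that is not known in advance.
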